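\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ot}{\otimes}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\id}{\operatorname{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\QMA}{\mathsf{QMA}}
\newcommand{\SAT}{\mathsf{SAT}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\E}{\mathbb{E}}

\begin{document}

\title{A Dimension-Free Quantum de Finetti Theorem under Local Measurements, with the Optimal Rate for Few Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that every permutation-invariant state on $k$ systems of finite dimension $d$ has a single approximation by a mixture of i.i.d.\ states with the following property. If we keep $l$ systems and measure all but one of them, locally and non-adaptively, with at most $s$ outcomes each, then the error in trace norm is
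\[
O\Big(l\sqrt{\ln(1+s/k)/k}\Big).
\]
For measurements with any number of outcomes the same holds with $s=d$. This improves the bound $O(l\sqrt{\ln(d)/k})$ of Brand\~ao and Harrow in its dependence on both $d$ and $k$. In particular the error is $O(l\sqrt s/k)$, as it is for classical variables over an alphabet of size $s$. We also obtain the following results.
\begin{itemize}
\item For $8\le s\le k$ and $2\le l\le k$, the worst-case error is $\Theta(\min\{1,l\sqrt s/k\})$. For $s\ge 2k$ we prove a weaker lower bound, which matches at constant error.
\item The upper bound holds with $s=r^2$ if all but one of the parties compress their systems to dimension $r$ and the parties then perform any LOCC or PPT measurement.
\item A verifier who separately measures $m$ identical unentangled proofs of $n$ qubits, with $s$ outcomes each, can be simulated to error $\eps$ using one proof of $O(nm\sqrt s/\eps)$ qubits.
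\item The two-system marginal of any permutation-invariant state is within $O(k^{-1/2})$ of a mixture of i.i.d.\ states in Hilbert--Schmidt norm, in every finite dimension.
\end{itemize}
The proof combines the forging channel of Jeronimo, Wu and Xu with a new entropy inequality, a quantum form of Laplace's rule of succession.
\end{abstract}

\section{Background}

A finite de Finetti theorem compares $l$ out of $k$ exchangeable systems with a mixture of independent and identically distributed (i.i.d.) systems. For classical variables with $s$ values, Diaconis and Freedman \cite{DF80} bounded the error by $O(\min\{ls,l^2\}/k)$, and an inequality of Stam \cite{Stam78} gives $O(l\sqrt s/k)$. Thus for a fixed alphabet the error decays as $1/k$, and one may keep a small constant fraction of all the systems.

For quantum systems of dimension $d$, the error in trace norm is $O(ld^2/k)$ by a theorem of Christandl, K\"onig, Mitchison and Renner \cite{CKMR07}. Jeronimo, Wu and Xu \cite{JWXa} improved this to $O(ld/k)$, which is optimal in $d$. Since $d$ is exponential in the number of qubits, it is natural to restrict the measurements in exchange for a better dependence on dimension. Building on work of Brand\~ao, Christandl and Yard \cite{BCY11}, Brand\~ao and Harrow \cite[Theorem 2]{BH} proved that for every permutation-invariant $\rho^{A_1\ldots A_k}$ and $l<k$ there is a measure $\nu$ with
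\begin{equation}\label{eq:BH}
\max_{\Lambda_2,\ldots,\Lambda_l}\Big\|(\id\ot\Lambda_2\ot\cdots\ot\Lambda_l)\Big(\rho^{A_1\ldots A_l}-\int\nu(d\sigma)\,\sigma^{\ot l}\Big)\Big\|_1\le\sqrt{\frac{2l^2\ln d}{k-l}},
\end{equation}
where the maximum is over measurements.

Later work enlarged the class of tests. Li and Smith \cite{LS15} obtained the same rate for fully adaptive one-way measurements. Very recently Jeronimo, Wu and Xu \cite{JWXb} obtained it for all measurements by local operations and classical communication (LOCC), and even for all measurements with positive partial transpose (PPT). Bakshi and Rozos \cite{BR26} concurrently treated LOCC with a slower rate. None of these results lowers the order of the right-hand side of \eqref{eq:BH}. To our knowledge, the best bound available for the left-hand side has been
\begin{equation}\label{eq:old}
O\Big(l\cdot\min\Big\{\frac dk,\ \sqrt{\frac{\ln d}{k}}\Big\}\Big).
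\end{equation}
This is far from the classical bound, most visibly when large systems are probed by measurements with few outcomes. In this paper we show that the classical bound holds for quantum states too.

\section{Results}

The main result is a de Finetti theorem in which $\ln d$ is replaced by $\ln(1+s/k)$, where $s\le d$ is an effective number of measurement outcomes. We first describe its complements informally.

\medskip\noindent\textbf{Optimality:} For $8\le s\le k$ we give a lower bound that matches for every number of parties. This determines the worst-case order of the left-hand side of \eqref{eq:BH} whenever $8\le d\le k$.

\medskip\noindent\textbf{Multiple Unentangled Proofs:} Identical unentangled proofs that are measured separately can be quadratically shorter than any known single proof \cite{CD10}. We show that such a saving requires many outcomes. With a constant number of outcomes per proof and a constant gap, the saving is at most a constant factor.

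\medskip\noindent\textbf{Hilbert--Schmidt Norm:} We extend the dimension-free Hilbert--Schmidt de Finetti theorem of \cite{JWXa} from bosonic states to all permutation-invariant states, a case left open there.

\medskip\noindent\textbf{Notation:} All systems are finite dimensional and logarithms are natural. Superscripts denote marginals, and identity factors are often omitted. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_1$, $\|\cdot\|_2$ for the trace and Hilbert--Schmidt norms. Transposes are taken in fixed product bases, and $T_R$ is the partial transpose on a set $R$ of parties. A measurement is PPT if its effects remain positive under every $T_R$. The norm $\|\cdot\|_{\rm PPT}$ is the largest $\ell_1$ norm of the output of such a measurement. Every LOCC measurement is PPT.

A measurement $\{P_y\}$ is identified with the channel $Z\mapsto\sum_y\tr(P_yZ)\proj y$. We say that a channel has \emph{size at most $s$} if either
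\begin{itemize}
\item it is a measurement with $\sum_y\|P_y\|\le s$, or
\item its output has dimension $r$ with $r^2\le s$.
\end{itemize}
Since $\|P_y\|\le\min\{1,\tr P_y\}$, the size of a measurement is at most its number of outcomes, and also at most the dimension of its input.

\subsection{The de Finetti Theorem}

\begin{thm}\label{thm:main}
Let $\rho^{A_1\ldots A_k}$ be a permutation-invariant state. There is a probability measure $\nu$ on states of $A$, with $\int\nu(d\sigma)\,\sigma=\rho^{A_1}$, such that the following hold for all $1\le l\le k$ and all $s\ge1$. Write
\[
\Delta_l=\rho^{A_1\ldots A_l}-\int\nu(d\sigma)\,\sigma^{\ot l}.
\]
\begin{enumerate}
\item For all measurements $\Lambda_2,\ldots,\Lambda_l$ of size at most $s$,
\begin{equation}\label{eq:main1}
\big\|(\id\ot\Lambda_2\ot\cdots\ot\Lambda_l)(\Delta_l)\big\|_1\le 44\,l\sqrt{\frac{\ln(1+s/k)}{k}}\le\frac{44\,l\sqrt s}{k}.
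\end{equation}
\item For all channels $\Lambda_2,\ldots,\Lambda_l$ of size at most $s$,
\begin{equation}\label{eq:main2}
\big\|(\id\ot\Lambda_2\ot\cdots\ot\Lambda_l)(\Delta_l)\big\|_{\rm PPT}\le 88\,l\sqrt{\frac{\ln(1+s/k)}{k}}.
\end{equation}
\end{enumerate}
\end{thm}

The measure $\nu$ depends only on $\rho$. In particular, the parties may choose their measurements from any joint distribution, however correlated. The dimension of the unmeasured system plays no role.

There are three cases to compare with earlier bounds. First, for measurements with a bounded number of outcomes the error is $O(l/k)$ in any dimension. So $k=O(l/\eps)$ systems suffice for error $\eps$, where \eqref{eq:BH} requires $k$ of order $l^2\ln(d)/\eps^2$. The non-signaling part of \cite[Theorem 2]{BH} is also dimension free. However, its error is $O(l\sqrt{\ln(s)/k})$, it fixes a product distribution on the measurement settings in advance, and it approximates by classical boxes.

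Second, taking $s=d$ in part 1 covers every measurement in \eqref{eq:BH}. The resulting bound is never worse than \eqref{eq:old} by more than a constant factor, and it is better by a factor of order $k^{1/4}$ when $d=\sqrt k$. For unrestricted measurements and $d\ge k^{1+\Omega(1)}$ it has the same order as \eqref{eq:BH}.

Third, taking identity channels in part 2 gives error $O(l\sqrt{\ln(1+d^2/k)/k})$ for all PPT measurements. Up to constants, this contains the bound of \cite{JWXb} for permutation-invariant states. We have not tried to optimize the constants.

\medskip\noindent\textbf{Proof idea:} Information-theoretic proofs of de Finetti theorems condition on more and more systems and use the fact that an entropy cannot keep decreasing. The total decrease is usually bounded by the initial entropy, which is the source of the factor $\ln d$. We show that most of the decrease happens early. Once we condition on $n$ systems, the entropy of an output of size $s$ can fall by at most a further $\ln\frac{n+s}{n+1}$, as long as $n$ other systems stay unobserved. For $s\ll n$ this is about $s/n$, which supplies the second power of $1/\sqrt k$.

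The conditioning systems cannot be measured, because we do not know which measurements the parties will choose. Following \cite{JWXb}, we instead use them to manufacture new systems. This turns a permutation-invariant state on $k$ systems into one on at least $3k/2$ systems with almost the same statistics. Repeating the step leads to infinitely many systems, where the exact de Finetti theorem applies.

\medskip\noindent\textbf{Relation to previous work:} The use of the chain rule follows \cite{BH}. The forging channel, the bound on its error (Lemma~\ref{lem:forge}), and the plan of forging repeatedly from a prefix of random length are due to Jeronimo, Wu and Xu \cite{JWXb}. We add two ingredients. The first is the entropy inequality just described (Lemma~\ref{lem:laplace}). Its classical model is the exchangeability analysis of Laplace's add-one estimator; see \cite{Cat97,MG22}. The second is a growth step that forges only one group of systems and leaves the others intact, recording transpositions in a flag qubit. Its error involves only systems of the given exchangeable state. This lets us apply Lemma~\ref{lem:laplace}, and lets us avoid paying for the entropy of the unmeasured system. Both ingredients use the symmetry of all the systems, and we make no claim about one-sided extensions.

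\subsection{Optimality}

\begin{thm}\label{thm:lower}
There is a constant $c>0$ with the following property. Let $2\le l\le k$ and $s$ be integers, and put
\[
\eta=\begin{cases}\min\{1,\ l\sqrt s/k\}&\text{if }8\le s\le k,\\[1mm] \min\{1,\ l^2\ln(s/k)/k\}&\text{if }s\ge 2k.\end{cases}
\]
In either case there is a permutation-invariant state $\rho^{A_1\ldots A_k}$ of local dimension at most $s$ such that, for every fully separable state $\tau$ on $l$ systems, some projective measurements $\Lambda_1,\ldots,\Lambda_l$ satisfy
\[
\big\|(\Lambda_1\ot\cdots\ot\Lambda_l)(\rho^{A_1\ldots A_l}-\tau)\big\|_1\ge c\,\eta.
\]
\end{thm}

For $8\le s\le k$, part 1 of Theorem~\ref{thm:main} (with the trivial bound $2$) is therefore optimal up to a constant. This is so whether $s$ is read as the dimension, the number of outcomes or the size. For $s\ge2k$ the lower bound is of the order of the square of the upper bound, so the two agree on when the error becomes constant. See Section~\ref{sec:lower} for the proof.

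\subsection{Multiple Unentangled Proofs}

In a $\mathsf{BellSymQMA}$ protocol \cite{CD10,BH} the verifier receives a state $\sigma^{\ot m}$, where $\sigma$ is a possibly mixed state of $n$ qubits. She tosses coins, measures each copy separately in a way that may depend on the coins, and decides on the basis of the coins and outcomes. Brand\~ao and Harrow simulated such a protocol to error $\eps$ with a single proof of $O(n^2m^2/\eps^2)$ qubits.

\begin{cor}\label{cor:qma}
Consider a $\mathsf{BellSymQMA}$ protocol with completeness $\alpha$ and soundness $\beta$ whose measurements have size at most $s$. (One can always take $s\le2^n$.)
\begin{enumerate}
\item For $1/\mathrm{poly}\le\eps\le1$ there is a $\QMA$ protocol for the same problem with completeness $\alpha$, soundness $\beta+\eps$ and proof length
\[
O\big(n\cdot\min\{m\sqrt s/\eps,\ m^2\ln(1+s)/\eps^2\}\big).
\]
\item If the protocol decides 3-$\SAT$ with $N$ variables and $O(N)$ clauses, $\alpha-\beta=\Omega(1)$ and $nm\sqrt s=o(N)$, then this problem has a quantum algorithm running in time $2^{o(N)}$.
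\end{enumerate}
\end{cor}

The protocol of Chen and Drucker \cite{CD10} has $n=O(\log N)$ and $m=\sqrt N\,\mathrm{polylog}(N)$. Unless 3-$\SAT$ has a subexponential quantum algorithm, no protocol with these parameters and a constant gap can use only $N^{1-\Omega(1)}$ outcomes per proof. See Section~\ref{sec:cor} for the proof.

\subsection{The Hilbert--Schmidt Norm}

\begin{cor}\label{cor:hs}
There is a constant $C$ such that for every $k\ge2$ and every permutation-invariant state $\rho^{A_1\ldots A_k}$, the measure of Theorem~\ref{thm:main} satisfies
\[
\Big\|\rho^{A_1A_2}-\int\nu(d\sigma)\,\sigma^{\ot2}\Big\|_2\le\frac C{\sqrt k}.
\]
\end{cor}

This rate was proved in \cite{JWXa} for states supported on the symmetric subspace. Purification does not give the general case, since a partial trace can increase the Hilbert--Schmidt norm. Our proof, in Section~\ref{sec:cor}, uses their idea of spectral truncation together with Theorem~\ref{thm:main} at $s=k$, where the logarithm is a constant.

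\section{Proof of Theorem~\ref{thm:main}}

For positive operators let $D(P\|Q)=\tr P(\ln P-\ln Q)$. The conditional entropy of a state $\omega$ is $S(Y|C)=-D(\omega^{YC}\|I\ot\omega^C)$, and $I(A:B|C)=S(A|C)-S(A|BC)$. We use the chain rule, strong subadditivity and data processing without comment.

For $\omega^{BC}\ge0$ define a map from operators on $C$ to operators on $B$ by
\begin{equation}\label{eq:L}
\mathcal L(Z)=\big(\tr_C[\omega^{BC}(I\ot Z)]\big)^T.
\end{equation}
This map is completely positive. Indeed, if $\omega=\proj w$ with $\ket w=\sum_b\ket b\ket{w_b}$, then $\mathcal L(Z)=VZV^*$ for $V=\sum_b\ket b\bra{w_b}$, and the general case follows by linearity.

\subsection{An Entropy Inequality for Exchangeable Systems}

We start with an upper and a lower bound on conditional entropy.

\begin{lem}\label{lem:two}\mbox{}
\begin{enumerate}
\item Let $\omega^{YC}$ be a state, and let $q>0$ act on $YC$ with $\tr_Yq=I$. Then $S(Y|C)\le-\tr(\omega\ln q)$.
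\item Let $\rho^{GF}$ be a state, let $K\ge0$ act on $YG$, and suppose that $\omega^{YF}=\tr_G[K^{T_Y}\rho^{GF}]$ is a state. Then $-S(Y|F)\le\tr[(I^Y\ot\rho^G)K\ln K]$.
\end{enumerate}
\end{lem}

\begin{proof}
\textit{Part 1:} By continuity assume $\omega>0$. The Gibbs variational principle and the Golden--Thompson inequality give
\[
S(Y|C)+\tr(\omega\ln q)\le\ln\tr\exp(\ln\omega^C+\ln q)\le\ln\tr(\omega^Cq)=0.
\]

\textit{Part 2:} Let $\Theta(Z)=\tr_G[Z^{T_Y}\rho^{GF}]$. This is the full transpose of $(\id\ot\mathcal L)(Z)$, where $\mathcal L$ is the map \eqref{eq:L} from $G$ to $F$ built from $\rho$. So $\Theta$ is a positive map. Moreover $\Theta(K)=\omega^{YF}$, $\Theta(I)=I\ot\rho^F$ and $\tr\Theta(Z)=\tr[(I\ot\rho^G)Z]$. Let $K=\sum_a\lambda_a\Pi_a$ be the spectral decomposition. Since $D$ is jointly convex and homogeneous,
\[
D(\omega^{YF}\|I\ot\rho^F)\le\sum_aD\big(\lambda_a\Theta(\Pi_a)\,\big\|\,\Theta(\Pi_a)\big)=\sum_a\lambda_a\ln\lambda_a\,\tr\Theta(\Pi_a).
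\]
The right-hand side is the claimed bound. The left-hand side equals $-S(Y|F)+D(\omega^F\|\rho^F)$, which is at least $-S(Y|F)$.
\end{proof}

The next lemma says that $n$ exchangeable copies predict an output almost as well as any outside system can.

\begin{lem}\label{lem:laplace}
Let $\rho^{A_0A_1\ldots A_nF}$ be invariant under permutations of $A_0,\ldots,A_n$, and let $Y$ be the output of a channel of size at most $s$ applied to $A_0$. Then
\begin{equation}\label{eq:laplace}
S(Y|A_1\ldots A_n)\le S(Y|F)+\ln\frac{n+s}{n+1}.
\end{equation}
\end{lem}

\begin{proof}
Put $G=A_0\ldots A_n$ and $C=A_1\ldots A_n$, and write $\langle Z\rangle=\tr(\rho^GZ)$.

\medskip\noindent\textit{Measurements:} Discard zero effects, and assume without loss of generality that $s=\sum_y\|P_y\|$. Let $P_y^{(j)}$ be $P_y$ acting on $A_j$, and let $N_y=\sum_{j=0}^nP_y^{(j)}$. By symmetry, the state of $YF$ is $\tr_G[K^{T_Y}\rho]$ with $K=\sum_y\proj y\ot N_y/(n+1)$. Part 2 of Lemma~\ref{lem:two} gives
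\begin{equation}\label{eq:lap1}
-S(Y|F)\le\sum_y\Big\langle\frac{N_y}{n+1}\ln\frac{N_y}{n+1}\Big\rangle.
\end{equation}
In part 1 of that lemma take $q=\sum_y\proj y\ot q_y$, where
\[
q_y=\frac1{n+s}\Big(\|P_y\|\,I+\sum_{j=1}^nP_y^{(j)}\Big).
\]
These operators are positive definite and sum to $I$. For each fixed $y$ the operators $P_y^{(0)}$, $q_y$ and $N_y$ commute, and $q_y\ge N_y/(n+s)$. Also $P^{(0)}_y$ vanishes on the kernel of $N_y$. Hence
\begin{equation}\label{eq:lap2}
S(Y|C)\le-\sum_y\big\langle P_y^{(0)}\ln q_y\big\rangle\le-\sum_y\Big\langle P_y^{(0)}\ln\frac{N_y}{n+s}\Big\rangle=-\sum_y\Big\langle\frac{N_y}{n+1}\ln\frac{N_y}{n+s}\Big\rangle,
\end{equation}
where the last step uses symmetry again. Adding \eqref{eq:lap1} and \eqref{eq:lap2} and using $\sum_yN_y=(n+1)I$ proves \eqref{eq:laplace}.

\medskip\noindent\textit{Channels with output dimension $r$:} Applying the channel to each of $A_1,\ldots,A_n$ can only increase $S(Y|C)$. So it suffices to treat the identity channel on $\mathbb C^r$, with $s=r^2$.

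Let $\mathbb F_{ij}$ swap $A_i$ and $A_j$, and let $J_j=\sum_{i\ne j}\mathbb F_{ij}$. The operator $J_j$ is a Jucys--Murphy element, so its eigenvalues are contents of boxes of Young diagrams \cite{OV96}. By Schur--Weyl duality these diagrams have at most $r$ rows. Hence $r+J_j\ge I$. Since $\tr_{A_0}(r+J_0)=(r^2+n)I$, part 1 of Lemma~\ref{lem:two} gives
\begin{equation}\label{eq:lap3}
S(A_0|C)\le-\Big\langle\ln\frac{r+J_0}{n+r^2}\Big\rangle.
\end{equation}

Now let $Y$ be a new copy of $\mathbb C^r$, let $E_j=\sum_{a,b}\ket{aa}\bra{bb}$ act on $YA_j$, and put $\Omega=\sum_{j=0}^nE_j$ and $K=\Omega/(n+1)$. As $E_j^{T_Y}$ is a swap, $\tr_G[K^{T_Y}\rho]$ is a copy of $\rho^{A_0F}$. We have $E_j^2=rE_j$, and $E_iE_j=\mathbb F_{ij}E_j$ for $i\neq j$. Therefore $\Omega E_j=(r+J_j)E_j$. Because $\Omega$ commutes with all the $\mathbb F_{ij}$, it follows that $f(\Omega)E_j=f(r+J_j)E_j$ for every polynomial $f$, and hence for every function $f$. Take $f(x)=\ln(x/(n+1))$, with $f(0)=0$, so that $K\ln K=\frac1{n+1}\sum_jf(\Omega)E_j$. Using $\tr_YE_j=I$, part 2 of Lemma~\ref{lem:two} gives
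\[
-S(A_0|F)\le\frac1{n+1}\sum_{j=0}^n\Big\langle\ln\frac{r+J_j}{n+1}\Big\rangle=\Big\langle\ln\frac{r+J_0}{n+1}\Big\rangle.
\]
Adding this to \eqref{eq:lap3} completes the proof.
\end{proof}

\subsection{The Forging Channel}

Let $\omega^{ABC}$ be a state, and restrict $C$ to the support of $\omega^C$. Put
\[
\mathcal T(Z)=\int_0^\infty(\omega^C+v)^{-1}Z\,(\omega^C+v)^{-1}\,dv.
\]
This map is completely positive and self-adjoint, and $\mathcal T(\omega^C)=I$. It follows that $\mathcal L\circ\mathcal T$, with $\mathcal L$ as in \eqref{eq:L}, is a channel from $C$ to $B$. This is the \emph{forging channel} of \cite{JWXb} built from $\omega^{BC}$. The forged state is $\tilde\omega^{AB}=(\id\ot\mathcal L\circ\mathcal T)(\omega^{AC})$. For $W=\sum_ia_i\ot b_i$ we have
\begin{equation}\label{eq:bilinear}
\tr(W^{T_B}\tilde\omega^{AB})=\sum_i\tr\Big[\tr_B(b_i\,\omega^{BC})\ \mathcal T\big(\tr_A(a_i\,\omega^{AC})\big)\Big].
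\end{equation}
Suppose that $W=(\Lambda_A\ot\Lambda_B)^*(M)$ for channels $\Lambda_A,\Lambda_B$. Then \eqref{eq:bilinear} takes the same value for $W$ and $\omega$ as for $M$ and $(\Lambda_A\ot\Lambda_B\ot\id)(\omega)$. This applies in particular to discarding part of $B$.

The following lemma is a consequence of the PPT forging lemma of \cite[Section 6]{JWXb} and Pinsker's inequality. For completeness we give a direct proof, following their strategy of inserting a trial operator in a quadratic formula for relative entropy.

\begin{lem}[Jeronimo--Wu--Xu]\label{lem:forge}
If $M$ is Hermitian on $AB$ with $\|M\|\le1$ and $\|M^{T_B}\|\le1$, then
\[
\big|\tr(M\omega^{AB})-\tr(M^{T_B}\tilde\omega^{AB})\big|\le\sqrt{2\,I(A:B|C)_\omega}.
\]
\end{lem}

\begin{proof}
By continuity assume $\omega>0$. For a state $P=\sum_jp_j\Pi'_j>0$, an operator $Q=\sum_iq_i\Pi_i>0$ (both in spectral form) and $u>0$, consider the convex function of an operator $x$
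\[
F_u^{P,Q}(x)=\tr P(I-x)^*(I-x)+u^{-1}\tr Qxx^*.
\]
Its minimizer solves $u(I-x)P=Qx$, so it is
\[
x_u=\sum_{i,j}\frac{up_j}{up_j+q_i}\,\Pi_i\Pi'_j,\qquad\text{and}\qquad\min F^{P,Q}_u=\sum_{i,j}\frac{p_jq_i}{up_j+q_i}\tr(\Pi_i\Pi_j').
\]
Integrating gives Kosaki's formula \cite{Kos86}, $D(P\|Q)=\int_0^\infty\big(\frac1{1+u}-\min F_u^{P,Q}\big)\frac{du}u$.

Now fix $P=\omega^{AC}$, $Q=I^A\ot\omega^C$ and $\Sigma=I^A\ot\omega^{BC}$, and abbreviate $F_u=F_u^{\omega,\Sigma}$. The function $F_u$ agrees with $F_u^{P,Q}$ on operators that act only on $AC$. Put $y_u=I-x_u$ and $\dot x_u=u\,\partial_ux_u$. Since $I(A:B|C)=D(\omega\|\Sigma)-D(P\|Q)$, for every real $t$ we have
\begin{equation}\label{eq:trial}
I(A:B|C)\ge\int_0^\infty\big[F_u(x_u)-F_u(x_u+tM\dot x_u)\big]\frac{du}u.
\end{equation}
The integrand is quadratic in $t$. Its coefficients are integrable because $\dot x_u=O(\min\{u,1/u\})$.

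Let $Z$ act on $AC$. Expand $M=\sum_ia_i\ot b_i$, and note that $a_i$ commutes with $\Sigma$ while $b_i$ commutes with $Z$. This gives
\begin{align}
\tr(\Sigma MZ)=\tr(\Sigma ZM)&=\tr\big[M^{T_B}(\id\ot\mathcal L)(Z)\big]=:\phi(Z),\label{eq:id1}\\
\tr(\Sigma MZM)&=\tr\big[(M^{T_B})^2(\id\ot\mathcal L)(Z)\big].\label{eq:id2}
\end{align}
By \eqref{eq:id1}, the coefficient of $t$ in \eqref{eq:trial} is
\[
-\int_0^\infty\partial_u\tr(\omega\,y_u^*My_u)\,du-\int_0^\infty\partial_u\phi(x_ux_u^*)\frac{du}u=\tr(M\omega)-\phi\Big(\int_0^\infty x_ux_u^*\frac{du}{u^2}\Big).
\]
Here we used $y_0=I$ and $y_\infty=0$, and integrated by parts. The formula for $x_u$ gives $\int_0^\infty x_ux_u^*\,du/u^2=(\id\ot\mathcal T)(P)$. So the coefficient of $t$ is $\delta:=\tr(M\omega^{AB})-\tr(M^{T_B}\tilde\omega^{AB})$.

The coefficient of $-t^2$ is $\int_0^\infty[\tr(\omega\,\dot x_u^*M^2\dot x_u)+u^{-1}\tr(\Sigma M\dot x_u\dot x_u^*M)]\,du/u$. By \eqref{eq:id2}, the complete positivity of $\mathcal L$ and the two norm bounds, it is at most
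\[
\int_0^\infty\big[\tr(P\dot x_u^*\dot x_u)+u^{-1}\tr(Q\dot x_u\dot x_u^*)\big]\frac{du}u=\sum_{i,j}p_j\tr(\Pi_i\Pi'_j)\int_0^\infty\frac{w^2+w}{(1+w)^4}\frac{dw}w=\frac12,
\]
where we substituted $w=up_j/q_i$. Thus $I(A:B|C)\ge t\delta-t^2/2$. Take $t=\delta$.
\end{proof}

\subsection{Increasing the Number of Systems}

Call an operator on $l$ systems a \emph{test of size $s$} if it has the form
\begin{equation}\label{eq:test}
W=(\id\ot\Lambda_2\ot\cdots\ot\Lambda_l)^*(M),
\end{equation}
where each $\Lambda_j$ has size at most $s$, and $M$ is Hermitian with $\|M^{T_R}\|\le1$ for all $R\subseteq[l]$.

Forged systems come out transposed. To keep track of this we attach a flag qubit to each system, and work with $\hat A=A\ot\mathbb C^2$. Let $X_R$ flip the flags of the parties in $R$. An operator $W$ on $\hat A^{\ot l}$ is \emph{balanced} if $X_RWX_R=W^{T_R}$ for all $R\subseteq[l]$. For a permutation-invariant state $\rho$, we write $\rho_l$ for its marginal on $l$ systems.

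\begin{prop}\label{prop:grow}
Let $k\ge8$ and let $\rho$ be a permutation-invariant state on $\hat A^{\ot k}$. There is a permutation-invariant state $\rho'$ on $\hat A^{\ot k'}$, with $k'\ge3k/2$, such that for all $l\le k/2$, all $s\geq 1$ and every balanced test $W$ of size $s$ on $l$ systems,
\[
|\tr W(\rho_l-\rho'_l)|\le l\sqrt{\frac{8\ln(1+8s/k)}k}.
\]
For $l=1$ the left-hand side is zero.
\end{prop}

\begin{proof}
Let $m=\lfloor k/8\rfloor$ and $N=k-2m$. We prepare $\rho'$ from $\rho$ as follows.
\begin{enumerate}
\item Choose $n$ uniformly from $\{m,\ldots,2m-1\}$. Let $C_n$ be the first $n$ systems. Keep $C_n$ and the last $N$ systems, and discard the rest.
\item Apply to $C_n$ the forging channel with $N$ output systems built from $\rho_{N+n}$. This marginal exists because $N+n\le k$.
\item Flip the flags of the $N$ forged systems. Then permute the $N$ forged and $N$ original systems uniformly at random.
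\end{enumerate}
The result has $k'=2N\ge3k/2$ systems, and it does not depend on $l$, $s$ or $W$.

Let $W$ be balanced and of the form \eqref{eq:test}, and let $Y_j$ denote the output of party $j$. Condition on $n$ and on the set $R\subseteq[l]$ of parties who receive forged systems. These two random choices are independent. Since $W$ is balanced, flipping the flags amounts to evaluating $W^{T_R}$ on the forged state. By the remark after \eqref{eq:bilinear}, we may apply Lemma~\ref{lem:forge} to $M$ and the state of $Y_1\ldots Y_lC_n$ obtained from $\rho_{l+n}$. So the conditional expectation of $W$ differs from $\tr(W\rho_l)$ by at most
\begin{equation}\label{eq:cond}
\sqrt{2\,I(Y_R:Y_{[l]\setminus R}|C_n)}.
\end{equation}
This vanishes if $R$ or its complement is empty, which settles the case $l=1$.

Otherwise let $V$ be whichever of the two sets contains party 1, let $U$ be the other, and put $v=|V|$. Every output in $U$ has size at most $s$. Let $h(n)$ be the entropy of $Y_U$ conditioned on $n$ systems of $\rho$ outside $U$. By symmetry it does not matter which $n$ systems we use, and $h$ is non-increasing. Data processing gives $I(Y_U:Y_V|C_n)\le h(n)-h(n+v)$. Therefore, with $n'=2m+v-1$,
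\begin{equation}\label{eq:tele}
\sum_{n=m}^{2m-1}I(Y_U:Y_V|C_n)\le\sum_{i=0}^{v-1}\big[h(m+i)-h(2m+i)\big]\le v\,[h(m)-h(n')].
\end{equation}
For $j\in U$, let $F_j$ consist of $C_{n'}$ and the outputs $Y_i$ with $i\in U$, $i<j$. The chain rule and strong subadditivity give
\[
h(m)-h(n')\le\sum_{j\in U}\big[S(Y_j|C_m)-S(Y_j|F_j)\big].
\]
Since $n'+|U|+m=3m+l-1\le k$, there are $m$ systems outside both $C_{n'}$ and $U$. Permuting these together with system $j$ leaves their joint state with $F_j$ unchanged. Conditioning $Y_j$ on them gives the same entropy as conditioning on $C_m$. So Lemma~\ref{lem:laplace} bounds each term of the sum by $\ln\frac{m+s}{m+1}\le\ln(1+8s/k)$. Returning to \eqref{eq:tele},
\[
\E_n\,I(Y_U:Y_V|C_n)\le\frac{|U||V|}m\ln(1+8s/k)\le\frac{4l^2}k\ln(1+8s/k),
\]
where we used $|U||V|\le l^2/4$ and $m\ge k/16$. Averaging \eqref{eq:cond} over $n$ and $R$, and using concavity of the square root, proves the proposition.
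\end{proof}

\subsection{Passing to the Limit}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $k<8$ or $l>k/2$, the bounds in \eqref{eq:main1} and \eqref{eq:main2} exceed $2$ and hold for any $\nu$. For $k<8$ we take $\nu$ to be the point mass at $\rho^{A_1}$. From now on $k\ge8$ and $l\le k/2$.

\medskip\noindent\textit{The measure:} Let $\rho^{(0)}$ be $\rho$ with every flag set to $\ket0$. Iterating Proposition~\ref{prop:grow} gives states $\rho^{(t)}$ on $k_t\ge(3/2)^tk$ copies of $\hat A$. By compactness and a diagonal argument, there is a subsequence along which the marginals on every fixed number of systems converge. The limits are consistent and permutation invariant. By the infinite quantum de Finetti theorem \cite{HM76,CFS02}, there is a probability measure $\hat\nu$ such that the limit on $l$ systems is $\int\hat\nu(d\hat\sigma)\,\hat\sigma^{\ot l}$ for every $l$. If $\hat\sigma_0,\hat\sigma_1$ are the diagonal blocks of $\hat\sigma$ with respect to the flag, then $\sigma=\hat\sigma_0+\hat\sigma_1^T$ is a state on $A$. Let $\nu$ be its distribution.

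\medskip\noindent\textit{The tests:} In both parts it suffices to bound $\tr(W\Delta_l)$ for tests \eqref{eq:test} on $A^{\ot l}$. In part 1, the trace norm is attained by $M=\sum_yM_y\ot\proj y$, where $y$ is the list of outcomes and $\|M_y\|\le1$. All partial transposes of such an $M$ have norm at most $1$. In part 2, $M$ is a signed sum of the effects of a PPT measurement, so $-I\le M^{T_R}\le I$. In either case, dephasing lets us assume that $M$ is diagonal on the output of every $\Lambda_j$ that is a measurement.

Let $\ket R$ be the flag string with ones on $R$, and define
\[
\hat W=\sum_{R\subseteq[l]}W^{T_R}\ot\proj R.
\]
This operator is balanced, and it satisfies
\begin{equation}\label{eq:decode}
\tr(\hat W\rho_l^{(0)})=\tr(W\rho_l),\qquad\tr(\hat W\hat\sigma^{\ot l})=\tr(W\sigma^{\ot l}).
\end{equation}
We check that $\hat W$ is a test. If $\Lambda_j$ is a measurement $\{P_y\}$, party $j$ uses the effects $P_y\ot\proj0+P_y^T\ot\proj1$, which have the same norms. Otherwise party $j$ reads the flag, applies $\Lambda_j$ or the conjugate channel $Z\mapsto\Lambda_j(Z^T)^T$ accordingly, and outputs the result together with the flag. This doubles the output dimension. Party 1 keeps its system and flag. The operator on the outputs is $\sum_RM^{T_R}\ot\proj R$, with $R$ ranging over sets of parties who output a flag. Its partial transposes have norm at most $1$. Thus $\hat W$ is a test of size $s'$, where $s'=s$ in part 1 and $s'=4s$ in part 2.

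\medskip\noindent\textit{The error:} By \eqref{eq:decode} and Proposition~\ref{prop:grow},
\[
|\tr(W\Delta_l)|\le\sum_{t\ge0}l\sqrt{\frac{8\ln(1+8s'/k_t)}{k_t}}\le8\sqrt{\frac{s'}s}\ l\sqrt{\frac{\ln(1+s/k)}k}\ \sum_{t\ge0}\Big(\frac23\Big)^{t/2},
\]
where we used $\ln(1+ax)\le a\ln(1+x)$ for $a\ge1$. The last sum is less than $5.5$, which gives the constants $44$ and $88$. For $l=1$ each step has error zero, so $\int\nu(d\sigma)\,\sigma=\rho^{A_1}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We place entanglement along the edges of a graph on the $k$ systems, and test one edge if the $l$ chosen systems contain one. Bosonic pair states were used for lower bounds in other norms in \cite{JWXa}. The example for $s\ge2k$ is a version of the standard construction of extendible states from EPR pairs.

\begin{lem}\label{lem:edge}
Consider a graph on $k$ vertices with $e\ge1$ edges, in which all non-isolated vertices have the same degree. A uniformly random set of $l\ge2$ vertices contains an edge with probability at least $\frac16\min\{1,el^2/(2k^2)\}$.
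\end{lem}

\begin{proof}
Let $g$ be the degree and $Z$ the number of edges in the set. Then $\mu=\E Z=e\frac{l(l-1)}{k(k-1)}\ge\frac{el^2}{2k^2}$. Counting equal, adjacent and disjoint pairs of edges gives $\E Z^2\le\mu(1+2gl/k+\mu)$. Since $e\ge g^2/2$, we have $gl/k\le2\sqrt\mu\le1+\mu$. Hence $\Pr[Z\ge1]\ge\mu^2/\E Z^2\ge\mu/(3+3\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]\mbox{}

\noindent\textit{The case $8\le s\le k$:} Set
\[
t=\min\{l^2,\lfloor s/8\rfloor\},\qquad u=\big\lfloor\sqrt{s/(2t)}\big\rfloor\ge2,\qquad x=u\sqrt t,\qquad h=\max\{2u,\lfloor k/(lx)\rfloor\}.
\]
Then $s/8\le x^2\le s/2$. We have $tuh\le k$, because $2tu^2\le s\le k$ and $tu/(lx)=\sqrt t/l\le1$. If $t=\lfloor s/8\rfloor$ then $u=2$, while if $t=l^2$ then $2u\le\sqrt{2s}/l\le\sqrt2\,k/(l\sqrt s)$. Therefore
\begin{equation}\label{eq:h}
\frac k{2lx}\le h\le\max\Big\{4,\frac{3k}{l\sqrt s}\Big\}.
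\end{equation}

Take $tu$ labels, arranged in $t$ disjoint cliques of size $u$, and write $a\sim b$ for distinct labels in the same clique. The local space has a blank basis vector and, for each label $a$, a block $\ket a\ot\mathbb C^u$, where $\mathbb C^u$ has the basis $\{\ket0\}\cup\{\ket b:b\sim a\}$. Its dimension is $1+tu^2\le s$.

Give each label to a group of $h$ systems, and leave the remaining systems blank. For bits $(n_{ab})_{b\sim a}$, consider the normalized symmetric state of group $a$ with $n_{ab}$ systems in $\ket b$ for each $b$ and all the others in $\ket0$. These states are orthonormal, so they encode one qubit $n_{ab}$ for each $b\sim a$. For each pair $a\sim b$, put the qubits $n_{ab},n_{ba}$ in the state $(3\ket{00}+\ket{11})/\sqrt{10}$. Let $\rho$ be the average of the resulting state over permutations of the $k$ systems.

For a system with label $a$ and a system with label $b\sim a$, define
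\[
G=\proj b\ot I+I\ot\proj a,\qquad H=\ket0\bra b\ot\ket0\bra a+\ket b\bra0\ot\ket a\bra0.
\]
Any state $\sigma$ has $|\bra b\sigma\ket0|^2\le\bra b\sigma\ket b$, so $\langle G-H\rangle\ge0$ on product states. In our state $\langle G\rangle=2/(10h)$. The sum of $\ket0\bra b$ over group $a$ lowers $n_{ab}$ from $1$ to $0$ with amplitude $(h-\sum_{b'\ne b}n_{ab'})^{1/2}\ge\sqrt{h/2}$, and similarly for group $b$. All amplitudes are nonnegative and there are $h^2$ equivalent pairs of systems, so
\[
\langle H\rangle\ge\frac2{h^2}\cdot\frac3{10}\cdot\frac h2=\frac3{10h}.
\]

Define operators $\mathbf G$ and $\mathbf H$ on $l$ systems, block diagonal in the labels, as follows. They act as $G$ and $H$ on the lexicographically first pair of systems with adjacent labels, and are zero if there is no such pair. Then $\tr\tau(\mathbf G-\mathbf H)\ge0$ for every fully separable $\tau$. Joining systems with adjacent labels gives a graph as in Lemma~\ref{lem:edge}, with $t\binom u2h^2\ge x^2h^2/4$ edges. By \eqref{eq:h}, the $l$ systems contain an adjacent pair with probability at least $1/192$. Hence
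\begin{equation}\label{eq:witness}
\tr(\rho_l-\tau)(\mathbf H-\mathbf G)\ge\frac1{1920\,h}.
\end{equation}

It remains to express this through local measurements. The operator $\mathbf G$ is a function, bounded by $2$, of the outcomes of standard basis measurements. For $\mathbf H$, number the neighbors of each label $a$ as $b_1,\ldots,b_{u-1}$. Each party independently draws uniformly random phases $\theta_b$, and measures in the basis consisting of the blank vector and the vectors
\[
\ket a\ot\frac1{\sqrt u}\Big(\ket0+\sum_{i=1}^{u-1}z_{b_i}\ket{b_i}\Big),\qquad z_{b_i}=\theta_{b_i}\zeta^{ij},\quad j=0,\ldots,u-1,
\]
where $\zeta$ is a primitive $u$th root of unity. Within the block of $a$, weight the effects by $z_b$, sum over $j$ and average over the phases. The result is exactly $\ket0\bra b$. So $\mathbf H$ is the average of the statistic $2\operatorname{Re}(z_bz'_a)$, where $z$ and $z'$ belong to the two selected parties. This statistic is also bounded by $2$. By \eqref{eq:witness}, one of these product measurements distinguishes $\rho_l$ from $\tau$ by at least $1/(7680\,h)$ in $\ell_1$ norm. The claim follows from \eqref{eq:h}.

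\medskip\noindent\textit{The case $s\ge2k$:} Let $g=\min\{k-1,\lfloor\log_2(s/k)\rfloor\}$. On $k$ vertices take $\lfloor k/(g+1)\rfloor$ disjoint cliques of size $g+1$. They have at least $kg/4$ edges in total. Each system holds the name of its vertex and $g$ qubits, so its dimension is $k2^g\le s$. Put an EPR pair on each edge, set unused qubits to $\ket0$, and permute the systems at random.

On the two qubits of the first edge present among the $l$ systems, use the observable $I-\sigma_x\ot\sigma_x-\sigma_z\ot\sigma_z$. Its expectation is nonnegative on product states and equals $-1$ on an EPR pair. It is a sum of two statistics bounded by $3/2$. For the first, every party reads its name and measures all its qubits in the $\sigma_x$ basis; for the second it uses the $\sigma_z$ basis. By Lemma~\ref{lem:edge}, one of these two measurements gives distance at least $\frac1{18}\min\{1,l^2g/(8k)\}$, which is $\Omega(\eta)$.
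\end{proof}

\section{Proofs of Corollary~\ref{cor:qma} and Corollary~\ref{cor:hs}}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:qma}]\mbox{}

\noindent\textit{Part 1:} The new verifier receives $k$ blocks of $n$ qubits, permutes them at random, and runs the original verifier on the first $m$. The honest proof $\sigma^{\ot k}$ is accepted with the same probability as before. For soundness, apply part 1 of Theorem~\ref{thm:main} to the permuted proof. The same $\nu$ works for every value of the coins. So the acceptance probability is at most $\beta+22m\sqrt{\ln(1+s/k)/k}$. This is at most $\beta+\eps$ as soon as $k\ge22m\sqrt s/\eps$ or $k\ge484m^2\ln(1+s)/\eps^2$.

\medskip\noindent\textit{Part 2:} Part 1 with $\eps=(\alpha-\beta)/2$ gives a $\QMA$ protocol with a constant gap and a proof of $w=o(N)$ qubits. Marriott and Watrous \cite{MW05} showed that its error can be reduced to $2^{-w-2}$ without lengthening the proof. Running the amplified verifier $2^{O(w)}$ times on the maximally mixed state then decides the problem.
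\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:hs}]
Let $\gamma=\rho^{A_1}$ and $\tau=\int\nu(d\sigma)\,\sigma^{\ot2}$. Since $\int\nu(d\sigma)\,\sigma=\gamma$, we have $\tau\le I\ot\gamma$. We first show that similarly
\begin{equation}\label{eq:red}
\rho^{A_1A_2}\le I\ot\gamma+\frac I{k-1}.
\end{equation}
Let $\ket\varphi=\sum_a\sqrt{\lambda_a}\ket{e_a}\ket{f_a}$ be a unit vector in Schmidt form, and let $\Gamma=\sum_a\lambda_a\proj{f_a}$. For $2\le j\le k$ let $V_j$ be the isometry that inserts $\ket\varphi$ on $A_1A_j$. Let $V=(V_2,\ldots,V_k)$ be the corresponding row operator, and put $R=I+\sum_{j\ge2}\Gamma^{A_j}$. In the product bases formed from the $f_a$, the Hermitian matrix $V^*R^{-1}V$ has nonnegative entries. Consider the column indexed by $j$ and $(a_i)_{i\ne1,j}$, and put $L=\sum_i\lambda_{a_i}$. Its entries sum to
\[
\sum_a\frac{\lambda_a}{1+L+\lambda_a}+\sum_{i\ne1,j}\frac{\lambda_{a_i}}{1+L+\lambda_{a_i}}\le1.
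\]
Hence $\|V^*R^{-1}V\|\le1$, which means that $\sum_j\proj\varphi^{A_1A_j}=VV^*\le R$. Taking expectations in $\rho$ gives $(k-1)\bra\varphi\rho^{A_1A_2}\ket\varphi\le1+(k-1)\bra\varphi I\ot\gamma\ket\varphi$. This proves \eqref{eq:red}.

Let $P$ be the projector, acting on $A_2$, onto the eigenvectors of $\gamma$ with eigenvalue greater than $1/k$, and let $Q=I-P$. Any state $\omega$ satisfies $\|Q\omega\|_2^2=\tr(\omega\,\omega^{1/2}Q\omega^{1/2})\le\|Q\omega Q\|$. Applying this to $\rho^{A_1A_2}$ and $\tau$ gives
\[
\|\Delta_2-P\Delta_2P\|_2\le2\|Q\Delta_2\|_2\le2\sqrt{\frac2{k-1}}+2\sqrt{\frac1k}.
\]
Lancien and Winter \cite{LW13} proved that every Hermitian bipartite operator $Z$ satisfies $\|Z\|_2\le18\sup_\Lambda\|(\id\ot\Lambda)(Z)\|_1$, the supremum being over measurements. Apply this to $Z=P\Delta_2P$, with the second system restricted to the range of $P$. That range has dimension at most $k-1$. So any measurement on it, completed by the effect $Q$, has size at most $k$. Part 1 of Theorem~\ref{thm:main} now gives $\|P\Delta_2P\|_2\le18\cdot88\sqrt{(\ln2)/k}$.
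\end{proof}

\section{Open Problems}

\begin{enumerate}
\item For $s$ much larger than $k$ and small error, there is a gap between Theorems~\ref{thm:main} and~\ref{thm:lower}. What is the exact order of the error in this range?
\item For adaptive measurements on systems of dimension $d$ we obtain only the size $d^2$. Does the rate $l\sqrt d/k$ hold for the one-way measurements of \cite{LS15}, or for all LOCC measurements?
\item We add the errors of successive steps by the triangle inequality, so we obtain no bound in measured relative entropy. Bakshi and Rozos \cite{BR26} ask for $O(l^2\ln(d)/k)$ under LOCC. Is there a corresponding bound $O(l^2\ln(1+s/k)/k)$ for local measurements of size $s$?
\item The measure $\nu$ is defined through a limit. How efficiently can one sample from a measure with the same guarantee?
\end{enumerate}

\end{document}
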